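# Near-Optimal Data Contracts for Sum Queries over All Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A buyer wants the sum of $n$ private values in $[0,1]$ with worst-case mean squared error at most $K$, and must compensate each seller for her loss of pure differential privacy. Khalili, Zhang and Liu found the best contract that uses a biased Laplace algorithm. We compete with every algorithm. For each $\eta>0$ we construct a menu of algorithms that meet the accuracy requirement exactly. If any algorithm meets it with privacy losses $\epsilon_1,\dots,\epsilon_n$, then one on the menu does so with losses at most $(1+\eta)\max\{\epsilon_i,\zeta\}$, for all sellers at once. The floor $\zeta>0$ is arbitrary. The construction takes time $C(\eta)$ times a fixed polynomial in $n$ and the bit lengths of $K$ and $\zeta$, where $C(\eta)$ is very large. For costs $v\epsilon^r$ with $r\ge1$, this gives contracts whose payment is arbitrarily close to optimal, under full information and under independent regular priors. We also show that, when all losses are small, the biased Laplace algorithm loses at most a factor $\sqrt2+o(1)$ for each seller, and that $\sqrt2$ is sharp.

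**INDEX TERMS** Approximation Scheme, Contract Design, Differential Privacy, Information Asymmetry

## I. INTRODUCTION

In a market for personal data, the price of a statistic depends on the algorithm that releases it. An algorithm that reaches the same accuracy with less privacy loss benefits both sides, since the sellers reveal less and the buyer owes them less.

Khalili, Zhang and Liu [1] study a broker who releases the sum of $n$ sellers' data to one buyer. Their algorithm shrinks each datum toward $1/2$ and adds Laplace noise. They optimize its parameters and obtain total privacy loss $\sqrt{2n^2/K-8}$ at accuracy $K$. Their lower bound for arbitrary algorithms is $2\ln(n/\sqrt K-1)$, which can be exponentially smaller. This leaves open how much a different algorithm could save, and how to find it.

This paper makes three contributions.

- **An approximation scheme over all algorithms.** The main result, Theorem 3, approximates the whole set of achievable privacy losses, seller by seller, within a factor $1+\eta$ above an arbitrarily small floor. It holds for all $n$ and all $K\in(0,n^2/4)$, and it does not relax the accuracy.
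- **Near-optimal contracts.** For costs $v\epsilon^r$, the scheme gives near-optimal contracts under both privacy principles of [1] (Theorem 4) and truthful mechanisms under information asymmetry (Theorem 5).
- **The price of the biased Laplace algorithm.** A new lower bound (Theorem 1) and a closed-form algorithm that strictly improves that of [1] (Theorem 2) show that its worst-case overhead tends to $\sqrt2$ for small losses.

Section II discusses earlier work, and Section III gives the model and the lower bound. Section IV presents the algorithms. Sections V and VI design the contracts, Section VII gives an example, and Section VIII concludes. Supporting proofs are in Section IX.

## II. RELATED WORK

Ghosh and Roth [2] introduced privacy auctions, with a biased Laplace estimator and constant-factor guarantees. Dandekar et al. [3] treat weighted sums and compete with a class of Laplace estimators.

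For heterogeneous losses and i.i.d. data, affine estimators are optimal up to a logarithmic factor [4] and in fact up to a constant [5]. The approximation scheme in [4] concerns local privacy and optimizes among linear estimators. Cyffers and Ziani [6] describe the affine estimator as the best known in that setting. For worst-case data, which is our setting, Chaudhuri and Courtade [7] prove constant-factor optimality for quantiles of the error in a range of parameters, and give an upper bound for the mean squared error. We know of no earlier $(1+\eta)$-guarantee against all algorithms for heterogeneous losses.

With a common privacy level, geometric noise followed by post-processing is optimal for counts [8], [9], and Laplace noise plays the same role for metric privacy on an interval [10]. No such universally optimal algorithm exists for non-binary sums [11]. Staircase noise is the best additive noise [12]. An optimal algorithm on a finite domain solves a linear program, which in general is prohibitively large [13]. Tractable programs are known for noise design at a common privacy level [14] and for one locally private value [15]. Our task is to reduce the heterogeneous problem to small programs without losing any accuracy.

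Several tools are borrowed. Rounding into classes and enumerating configurations is standard in approximation schemes [16], and exact optimization over a fixed range is a standard route to truthfulness [17]. The lower bound follows the hardest-subproblem method of Donoho and Liu [18]. Theorem 2 is a Rao–Blackwell argument; bounded inputs are also used to reduce variance in [19].

## III. PRELIMINARIES

### A. DIFFERENTIAL PRIVACY AND ACCURACY

A database is $D=(d_1,\dots,d_n)\in[0,1]^n$, and the query is $Q(D)=\sum_i d_i$. Two distributions are *$t$-close* if each is at most $e^t$ times the other.

*Definition 1:* An algorithm $A$ is *$\epsilon$-private*, for a profile $\epsilon\in[0,\infty)^n$, if its output distributions are $\epsilon_i$-close whenever two databases differ only in entry $i$. It is *$K$-accurate* if $E(A(D)-Q(D))^2\le K$ for all $D$. A profile is *$K$-feasible* if some algorithm has both properties.

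We assume $0<K<n^2/4$, since otherwise the constant $n/2$ suffices. We use composition, group privacy and post-processing freely [20]. Let $N(b)$ be Laplace noise of scale $b$. The algorithm of [1] is
$$A_{new}(D)=\sum_i a_id_i+\sum_i\frac{1-a_i}{2}+N(b),\qquad 0\le a_i\le 1 .$$
Its losses are $a_i/b$, and its worst-case error is $(\sum_i(1-a_i)/2)^2+2b^2$.

To *randomly round* a number to a grid is to move it to one of its two neighboring grid points so that its mean is preserved. Put $\phi(t)=2\sinh(t/2)$ and $\phi_i=\phi(\epsilon_i)$. Note that $t\le\phi(t)$, and that $\phi(t)\le2t$ for $t\le1$.

*Lemma 1:* Let $P,P'$ be $t$-close.

(a) If they are distributions on $\mathbb R$ with standard deviations $s,s'$, their means differ by at most $\phi(t)\min\{s,s'\}$.

(b) For every non-null event $E$, the function $w\mapsto\ln[(1-w)P(E)+wP'(E)]$ is $(e^t-1)$-Lipschitz on $[0,1]$.

*Lemma 2:* (a) For $\alpha\ge3$, there is zero-mean noise of variance at most $6e^{-2\alpha/3}$ whose addition to a sum gives every seller loss at most $\alpha$.

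(b) Every $\alpha$-private estimate of one value in $[0,1]$ has worst-case root mean squared error at least $e^{-\alpha/3}/8$.

Part (a) is the staircase noise of [12].

### B. A LOWER BOUND ON PRIVACY LOSS

For a profile $\epsilon$, define
$$B(b)=\tfrac12\sum_i(1-b\phi_i)_+ .$$

*Theorem 1 (Lower Bound):* If $\epsilon$ is $K$-feasible, then for $c=9/4$ there is $b>0$ with
$$B(b)^2+b^2/c\le K. \tag{1}$$
The same holds for any fixed $c>1$, provided $\max_i\epsilon_i$ is below a positive threshold that depends only on $c$.

*Proof.* See Appendix. ■

Since $n\le2B(b)+b\sum_i\phi_i$, the Cauchy–Schwarz inequality turns (1) into
$$\sum_i\phi(\epsilon_i)\ge\sqrt{(n^2/K-4)/c}. \tag{2}$$
For small losses, this is within a factor $\sqrt2+o(1)$ of the total loss achieved in [1].

## IV. BIASED ALGORITHMS

### A. A CLOSED-FORM IMPROVEMENT

*Theorem 2:* Let $a=\sum_ia_i>0$, $T=a/b$ and $Y=\sum_ia_id_i+N(b)$. Replace $Y$ by $-b$ if $Y<0$ and by $a+b$ if $Y>a$, and then add $\sum_i(1-a_i)/2$. This algorithm has losses at most $a_i/b$ and accuracy
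$$\Big(\sum_i\frac{1-a_i}2\Big)^2+(2-e^{-T/2})\,b^2 .$$
Hence the accuracy of $A_{new}$ can be attained with all its losses multiplied by $\sqrt{1-e^{-T/2}/2}$.

*Proof.* Privacy follows by post-processing. Let $S=\sum_ia_id_i\in[0,a]$. Given that $Y$ leaves $[0,a]$ on one side, the overshoot is exponential with mean $b$ and variance $b^2$. The replacement therefore keeps the mean and lowers the variance by
$$\tfrac12b^2\big(e^{-S/b}+e^{-(a-S)/b}\big)\ge b^2e^{-T/2}.$$
For the last claim, divide $b$ by the stated factor. This only decreases $T$. ■

*Corollary 1:* If $\epsilon$ is $K$-feasible, then $A_{new}$ can be made $K$-accurate with losses at most $2.13\,\phi(\epsilon_i)$. As $\max_i\epsilon_i\to0$, losses $(\sqrt2+o(1))\epsilon_i$ suffice, uniformly in $n$ and $K$. The constant $\sqrt2$ cannot be lowered.

*Proof.* Take $b$ from (1), weights $a_i=\min\{1,b\phi_i\}$ and noise scale $b/\sqrt{2c}$. The losses are at most $\sqrt{2c}\,\phi_i$.

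The error of $A_{new}$ depends only on $b$ and $\sum_ia_i$, so its least total loss is the value $T=\sqrt{2n^2/K-8}$ of [1, Theorem 4]. As $K\to n^2/4$ we have $T\to0$, and Theorem 2 gives total loss $(1/\sqrt2+o(1))T$. ■

For large losses the overhead is unbounded: as $K\to0$, Lemma 2(a) needs only $\frac32\ln(6/K)$ per seller.

### B. THE MAIN THEOREM

*Theorem 3 (A Near-Optimal Menu):* Let $\eta,\zeta\in(0,1)$ and $K\in(0,n^2/4)$ be rational. In time $C(\eta)$ times a fixed polynomial in $n$ and the bit lengths of $K$ and $\zeta$, one can construct a description of a finite set $\mathcal M$ of profiles with the following properties.

(a) Each $\hat\epsilon\in\mathcal M$ comes with an explicit algorithm that is $\hat\epsilon$-private and $K$-accurate.

(b) For every $K$-feasible $\epsilon$, some $\hat\epsilon\in\mathcal M$ satisfies
$$\hat\epsilon_i\le(1+\eta)\max\{\epsilon_i,\zeta\}\qquad\text{for all } i .$$

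(c) For any $v_i\ge0$ and nondecreasing $l$, a minimizer over $\mathcal M$ of $\sum_iv_il(\hat\epsilon_i)$, or of $\max_i\hat\epsilon_i$, can be found within the same bound on arithmetic operations and evaluations of $l$.

The difficulty is that nearly all of $K$ may be squared bias, so even a tiny relative increase in error may be very costly to undo. We therefore use Theorem 1 to find the scale $b$ of the *noise*. Raising all losses slightly then saves an amount proportional to $b^2$, which pays for three simplifications:

- Sellers with low losses are merged into one random bit.
- Sellers with middle losses are encoded, without bias, into boundedly many states.
- Sellers with high losses are summed separately.

What remains is a small table, which a linear program can find.

We prove the theorem for $\eta\le1/10$, with $\rho^6$ in place of $1+\eta$, where $\rho=1+\eta$. Replacing $\eta$ by $\eta/10$ gives the statement.

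### C. CONSTRUCTION OF THE MENU

Write $\|y-y'\|_0$ for the Hamming distance.

*Lemma 3 (Encoder):* Given $\eta,\delta,H>0$ with $\eta\le1/10$, there is $C_0$ with the following property. For every $\alpha\in(0,H]$ and $h\ge1$, there are an explicit set $\mathcal Y\subset[0,1]^h$ and a randomized map from $d\in[0,1]^h$ to $(Y,R)\in\mathcal Y\times\mathbb R$ such that:

1. $|\mathcal Y|\le C_0$, and each $y\in\mathcal Y$ has at most $C_0/\alpha$ nonzero entries.
2. $Q(Y)+R-Q(d)$ has mean zero and variance at most $\delta/\alpha^2$.
3. If $P_y$ and $P_{y'}$ are $\alpha\|y-y'\|_0$-close for all $y,y'\in\mathcal Y$, then releasing $R$ and a sample from $P_Y$ gives each seller loss at most $\rho^2\alpha$.
4. For fixed $\alpha$, the sizes $h\le n$ yield at most $C_0\log_2(2n)$ different sets $\mathcal Y$, ignoring trailing zeros.

*Proof.* See Appendix. ■

**Constants.** For $\Lambda\ge2$, put
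$$g=\frac{\eta^2}{900\Lambda^2},\qquad \gamma=10^{-8}g .$$
Using the values for $\Lambda=2$, choose a rational $b_0\le1/(384e)$ such that all $0<b<b_0$ satisfy
$$8b^2\le\gamma,\qquad 6(384b)^{2\rho}\le gb^2/4. \tag{3}$$
A scale $b$ now determines $\Lambda$ (and so $g$ and $\gamma$), a level $\beta$, and a set $I_b$ of class levels.

- If $b<b_0$, let $\Lambda=2$ and $I_b=\emptyset$. Let $\beta$ be $3\rho\ln\frac1{384b}$, rounded up to a rational by a factor at most $\rho$.
- If $b\ge b_0$, let $\Lambda=1/b_0$ and $\beta=3/(b\sqrt g)$. Let $I_b$ consist of the integer powers of $\rho$ in $[\min\{b_0,\gamma/2\}/b,\ 2\beta]$.

In both cases there is zero-mean noise $Z$, of variance at most $gb^2/4$, that gives a sum loss $\beta$. In the first case use Lemma 2(a) and (3); in the second use $N(1/\beta)$.

Put $\sigma=4b/\sqrt\gamma$. The quantities $\sigma/b$ and $|I_b|$, and $\alpha$ and $1/(\alpha b)$ for $\alpha\in I_b$, are bounded by functions of $\eta$ alone. We can therefore fix $H$ and $\delta$ in Lemma 3, depending only on $\eta$, so that $H\ge\alpha$ for all $\alpha\in I_b$ and
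$$2\sigma\nu+\nu^2\le gb^2/4,\qquad\text{where }\nu^2=\sum_{\alpha\in I_b}\delta/\alpha^2 . \tag{4}$$
Then fix a rational $\delta'>0$, again depending only on $\eta$, with
$$\delta'^2\Big[b^2+\Big(\sigma+\sum_{\alpha\in I_b}C_0/\alpha\Big)^2\Big]\le gb^2/4. \tag{5}$$

**Templates.** A template consists of:

- a power of two $b$ in $[\min\{\zeta/4,\sqrt K/16\},\ 3\sqrt K]$;
- an integer $m\in\{0,\dots,n\}$;
- powers $\tau,\kappa$ of $\rho$ in $[\zeta,\eta]$ with $\kappa\le2\gamma/b$, except that $\tau=\kappa=0$ if $m=0$;
- for each $\alpha\in I_b$, a capacity $h_\alpha$, which is either $0$ or the largest $h\le n$ that yields its encoder set $\mathcal Y_\alpha$.

Classes of capacity zero are omitted. Let $G$ consist of $m/2$ and the points $m/2\pm\delta'b(1+\delta')^j$, $j\ge0$, continued until they span $[0,n]$.

A *table* assigns a distribution $P_{x,y}$ on $G$ to each $x\in\{0,1\}$ and $y\in\prod_\alpha\mathcal Y_\alpha$. Let $W_{x,y}$ be a sample from $P_{x,y}$ minus $\sum_\alpha Q(y_\alpha)$. Put
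$$K_1=K-\tfrac34gb^2,\qquad \Gamma=300\tau b(\sigma+m).$$
We require, for all $x$ and $y$:

- **(T1)** $P_{0,y}$ and $P_{1,y}$ are $\tau$-close. If $y,y'$ differ only in class $\alpha$, then $P_{x,y}$ and $P_{x,y'}$ are $\alpha\|y_\alpha-y'_\alpha\|_0$-close.
- **(T2)** $E(W_{x,y}-m/2)^2\le\sigma^2$.
- **(T3)** $E(W_{x,y}-mx)^2\le K_1$ and $E(W_{x,y}-m(1-x))^2\le K_1+\Gamma$.

These constraints are linear in the table. To obtain a rational program, replace each factor $e^z$ in (T1) by a rational in $[e^{z/\rho},e^z]$. Keep the templates whose program is feasible, with one solution each.

**Algorithms.** Given such a template, call exactly $m$ sellers *low*, place at most $h_\alpha$ sellers in class $\alpha$, and call the rest *high*. Give the low sellers, if any, weights $w_i\ge0$ that are multiples of $1/\lceil n/\eta\rceil$, sum to one, and satisfy $\tau w_i\le\kappa$. The algorithm is as follows.

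1. Draw a bit $X$ with mean $w=\sum_{\rm low}w_id_i$.
2. Pad each class with zeros to size $h_\alpha$, and encode it as $(Y_\alpha,R_\alpha)$, independently.
3. Output a sample from $P_{X,Y}$ plus $\sum_\alpha R_\alpha+\sum_{\rm high}d_i+Z$.

Its profile is
$$\hat\epsilon_i=\begin{cases}\rho\tau w_i& i\text{ low},\\ \max\{\rho^2\alpha,\rho\kappa\}& i\text{ in class }\alpha,\\ \max\{\beta,\rho\kappa\}& i\text{ high}.\end{cases} \tag{6}$$
The menu $\mathcal M$ is the set of all these profiles.

### D. PROOF OF THEOREM 3

**Part (a).** By (T1) and Lemma 1(b), a low seller has loss at most $w_i(e^\tau-1)\le\rho\tau w_i$. Lemma 3 covers a seller in class $\alpha$, after conditioning on $X$ and the other classes. The noise $Z$ covers the high sellers.

For accuracy, let $S=\sum_{\rm low}d_i$. The error is $(W_{X,Y}-S)+\xi+Z$, where $\xi$ is the sum of the encoder errors. It has mean zero and variance at most $\nu^2$. We claim that for every $y$,
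$$E(W_{X,y}-S)^2\le K_1+gb^2/4. \tag{7}$$
For $m=0$ this follows from (T3). Otherwise put $p=S/m$ and $f_x(S)=E(W_{x,y}-S)^2$. Since $f_x$ is a monic quadratic,
$$f_x(S)=(1-p)f_x(0)+pf_x(m)-m^2p(1-p).$$
The bound $w_i\le\kappa/\tau$ gives $w\le\kappa mp/\tau$ and $1-w\le\kappa m(1-p)/\tau$. By (T3),
$$\begin{aligned}(1-w)f_0(S)+wf_1(S)&\le K_1+\Gamma[(1-w)p+w(1-p)]-m^2p(1-p)\\&\le K_1+mp(1-p)\,(2\kappa\Gamma/\tau-m).\end{aligned}$$
Now $2\kappa\Gamma/\tau\le1200\gamma(\sigma+m)\le1200\gamma\sigma+m/2$. The excess over $K_1$ is thus at most
$$\frac m4\Big(1200\gamma\sigma-\frac m2\Big)_+\le\frac{(1200\gamma\sigma)^2}8=2.88\cdot10^6\,\gamma b^2\le \frac{gb^2}4 ,$$
which proves (7).

Because $E\xi=0$, (T2) gives
$$E[(W_{X,Y}-S)\xi]=E[(W_{X,Y}-m/2)\xi]\le\sigma\nu .$$
The noise $Z$ is independent and centered. By (7) and (4), the mean squared error is at most $K_1+3gb^2/4=K$.

**Part (b).** Raise each $\epsilon_i$ to at least $\zeta$, and round it up to a power of $\rho$. The profile remains feasible; let $A$ attain it. It suffices to find $\hat\epsilon\le\rho^5\epsilon$.

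*Step 1: the scale.* The function $F(b)=B(b)^2+\frac49b^2$ is convex, $F(0)>K$, and $\min F\le K$ by Theorem 1. Let $b^*$ be the largest solution of $F=K$, and let $b$ be the least power of two with $b\ge b^*$. Then $b\le3\sqrt K$, and since $B$ is nonincreasing,
$$B(b)^2\le K-b^2/9. \tag{8}$$
Also $F(b)\ge K$, and the right derivative of $F$ at $b$ is nonnegative. Together with the convexity of $B^2$, this gives
$$B(b)\sum_{i:\,b\phi_i<1}\phi_i\le\tfrac89b,\qquad K\le B(b')^2+bb'\quad\text{for all } b'\ge b. \tag{9}$$

*Lemma 4:* Let $0<\theta\le1/256$, $L_\theta=\{i:b\phi_i\le\theta\}$, $m=|L_\theta|$ and $t=\sum_{i\in L_\theta}\epsilon_i$. Then
$$mt\le4b,\qquad t\le2\sqrt\theta,\qquad K\le m^2/4+b^2/\theta .$$
Let $A'$ be any $K$-accurate, $2\epsilon$-private algorithm for the sum over a set $V\supseteq L_\theta$ of sellers. Then on every database,
$$E\Big(A'-\sum_{i\in V\setminus L_\theta}d_i-\frac m2\Big)^2\le\frac{9b^2}\theta. \tag{10}$$

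*Proof.* Since $B(b)\ge m/4$, the first part of (9) gives $mt\le4b$. Multiplying by $t\le m\theta/b$ gives $t^2\le4\theta$. The second part of (9), with $b'=b/\theta$, gives the bound on $K$.

Fix the data outside $L_\theta$. Let $W_x$ be the quantity squared in (10) when all sellers in $L_\theta$ hold $x\in\{0,1\}$, and put $s^2=EW_0^2+EW_1^2$. Add the accuracy constraints $E(W_0+m/2)^2\le K$ and $E(W_1-m/2)^2\le K$, and apply Lemma 1(a):
$$s^2\le\frac{2b^2}\theta+m\phi(2t)s\le\frac{2b^2}\theta+16bs\le\frac{2b^2}\theta+\frac{s^2}2+128b^2 .$$
So $s^2\le5b^2/\theta$. Any other data in $L_\theta$ increase this bound by a factor at most $e^{2t}\le e^{1/4}$. ■

Write $L^\circ=L_{1/256}$. If $L^\circ$ is nonempty, then $\zeta\le4b$; otherwise $K\le256b^2$. So $b$ is in the range allowed for templates.

*Step 2: the three groups.* The low sellers are $L_\gamma$. From now on, $m$ and $t$ refer to this set.

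Suppose $b<b_0$. Call the sellers outside $L^\circ$ high. Apply (10) to $A$ with $\theta=1/256$, letting only a high seller's datum vary. Lemma 2(b) gives $e^{-\epsilon_i/3}/8\le48b$, so $\beta\le\rho^2\epsilon_i$. A seller in $L^\circ$ has $\epsilon_i\le4b$, hence $b\phi_i\le8b^2\le\gamma$. Thus every seller is low or high.

Suppose $b\ge b_0$. Call a seller high if $\epsilon_i\ge\beta$. A seller who is neither low nor high has $\min\{b_0,\gamma/2\}/b\le\epsilon_i<\beta$. Put her in class $\alpha=\rho^2\epsilon_i\in I_b$.

In both cases, the set $V$ of sellers who are not high contains $L^\circ$.

*Step 3: creating slack.* Fix the high sellers' data at zero, so that $A$ estimates the sum over $V$. For $i\in V$ let $a_i=\min\{1,b\phi_i\}$. Then $a_i\le\Lambda b\epsilon_i$: if $\epsilon_i\le1$, use $\phi_i\le2\epsilon_i$, while $\epsilon_i>1$ occurs in $V$ only when $\Lambda b\ge1$. Define
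$$\ell=\sum_{i\in V}\Big(a_id_i+\frac{1-a_i}2\Big),\qquad A'=(1-\lambda)A+\lambda\big(\ell+N(\Lambda b/\eta)\big),\qquad\lambda=\frac{\eta^2}{36\Lambda^2},$$
and clip $A'$ to $[0,n]$. By composition, $A'$ is $\rho\epsilon$-private. The error of $\ell$ is at most $B(b)$. By convexity and (8), the mean squared error of $A'$ is at most
$$(1-\lambda)K+\lambda B(b)^2+\frac{2\lambda^2\Lambda^2b^2}{\eta^2}\le K-\frac{\lambda b^2}{18}\le K-gb^2. \tag{11}$$

*Step 4: the table.* If $m\ge1$, let $\tau$ be the power of $\rho$ in $[\rho^2t,\rho^3t)$, and let $\kappa=\rho^4\max_{\rm low}\epsilon_i$. Both lie in $[\zeta,\eta]$, because $t\le2\sqrt\gamma$, and $\kappa\le2\gamma/b$. For each nonempty class, let $h_\alpha$ be the largest size that yields the same encoder set as its actual size. This defines a template.

Run $A'$ with all low sellers holding $x$ and class $\alpha$ holding $y_\alpha$. Randomly round the output to $G$, and call the resulting distribution $P_{x,y}$. By group privacy, (T1) holds even with all exponents divided by $\rho$.

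The gap of $G$ around a point $z$ is at most $\delta'\max\{b,|z-m/2|\}$. By (10) and (5), rounding adds at most $gb^2/4$ to the second moment about any constant. Hence (11) gives the first half of (T3), and (10) with $\theta=\gamma$ gives (T2).

By (10) with $\theta=1/256$, every $P_{x,y}$ has standard deviation at most $49b\le\sigma$. The variances of $W_{0,y}$ and $W_{1,y}$ therefore differ by at most $(e^\tau-1)(49b)^2$. Their means differ by at most $98\tau b$, by Lemma 1(a), and both lie within $\sigma$ of $m/2$. So for $S\in[0,m]$,
$$|f_1(S)-f_0(S)|\le2\tau(49b)^2+98\tau b(2\sigma+m)\le\Gamma .$$
Taking $S=0$ and $S=m$ gives the second half of (T3). The program of this template is therefore feasible.

*Step 5: the weights.* Suppose $m\ge1$. Round each $\rho\epsilon_i/t$, for low $i$, down to a multiple of $1/\lceil n/\eta\rceil$. The results sum to at least $\rho-\eta=1$. Reduce them on the same grid until they sum to one. Then $\tau w_i\le\rho^4\epsilon_i\le\kappa$.

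Every seller who is not low has a larger loss than every low seller. Each case of (6) now gives $\hat\epsilon_i\le\rho^5\epsilon_i$.

**Part (c) and running time.** There are polynomially many choices of $b,m,\tau,\kappa$, up to a factor $C(\eta)$. The capacities contribute at most
$$(1+C_0\log_22n)^{|I_b|}\le C(\eta)\,n$$
choices. Each program has $C(\eta)\,O(\log(2+n/b))$ variables and coefficients of polynomial bit length, so the construction has the stated running time.

Within a template, (6) makes every low entry at most every other entry. By an exchange argument, some minimizer gives the low roles to the $m$ sellers with the largest valuations. The others take the $n-m$ places of smallest loss, with larger valuations matched to smaller losses. The weights are found by dynamic programming over their partial sums. Minimizing the largest entry is similar. Finally, take the best template. ■

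## V. CONTRACT DESIGN UNDER FULL INFORMATION

Seller $i$ has a known valuation $v_i$ and cost $v_i\epsilon_i^r$, where $r\ge1$. An individually rational contract pays her at least this cost. Principle 1 of [1] asks for the smallest common loss, and Principle 2 for the smallest total cost. Let
$$\mathrm{OPT}(v)=\inf\Big\{\sum_iv_i\epsilon_i^r:\ \epsilon\text{ is }K\text{-feasible}\Big\}.$$

*Theorem 4:* Let the valuations be positive rationals. With $C(\eta)$ times polynomially many operations, the broker can find $K$-accurate, individually rational contracts as follows.

(a) Under Principle 1, the common loss is at most $1+\eta$ times the infimum over all algorithms.

(b) Under Principle 2, the total payment is at most $(1+\eta)^{r+1}\,\mathrm{OPT}(v)$.

*Proof.* By (2), every feasible profile has an entry of at least
$$\epsilon_*=\min\Big\{1,\ \frac{\sqrt{n^2/K-4}}{3n}\Big\}.$$
Choose a rational $\zeta$ between half of $\eta\epsilon_*\min_iv_i/(n\max_iv_i)$ and that value. Raising a feasible profile to the floor $\zeta$ leaves its largest entry unchanged. It adds at most $n\zeta^r\max_iv_i\le\eta\,\mathrm{OPT}(v)$ to its cost. Apply Theorem 3, and pay each seller her cost. ■

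## VI. CONTRACT DESIGN UNDER INFORMATION ASYMMETRY

Now $v_i\in[0,\bar v]$ is known only to seller $i$. As in [1], privacy protects the data and not the valuations.

The broker builds $\mathcal M$ before hearing any reports, and fixes nondecreasing functions $\psi_i\ge0$. On reports $v$, the broker selects $\hat\epsilon(v)\in\mathcal M$ minimizing $\sum_i\psi_i(v_i)\hat\epsilon_i^r$, by the deterministic procedure of Theorem 3(c). Seller $i$ is paid
$$p_i(v)=v_i\,\hat\epsilon_i(v)^r+\int_{v_i}^{\bar v}\hat\epsilon_i(s,v_{-i})^r\,ds .$$

*Theorem 5:* This mechanism is $K$-accurate, truthful in dominant strategies, and individually rational.

(a) With $\psi_i(v_i)=v_i$, its total privacy cost is at most $(1+\eta)^r(\mathrm{OPT}(v)+n\bar v\zeta^r)$.

(b) Suppose the valuations are independent, with distribution functions $F_i$ and positive densities $F_i'$ on $[0,\bar v]$, and that $\psi_i(v_i)=v_i+F_i(v_i)/F_i'(v_i)$ is nondecreasing. Then the expected payment is at most $(1+\eta)^r(P^*+n\bar v\zeta^r)$. Here $P^*$ is the infimum over all Bayesian incentive compatible, interim individually rational mechanisms that always select a $K$-feasible profile.

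*Proof.* The range $\mathcal M$ does not depend on the reports, and the minimization is exact. Comparing the optimality conditions at two reports shows that $\hat\epsilon_i$ is nonincreasing in $v_i$. A monotone rule with this payment is truthful and individually rational [21]. Part (a) follows from Theorem 3(b).

For (b), Myerson's payment identity [21] says that a mechanism in the comparison class pays at least $E\sum_i\psi_i(v_i)\epsilon_i(v)^r$ in expectation, and that ours pays exactly the corresponding amount. Apply Theorem 3(b) at each $v$, and use $E\psi_i(v_i)=\bar v$. ■

## VII. NUMERICAL EXAMPLE

Take the instance of [1, Section VII-A]: two sellers, linear costs, $v=(1,2)$ and $K=1/4$. The contracts given there pay $7.35$ under Principle 1, with common loss $\sqrt6\approx2.45$, and $6.32$ under Principle 2.

A small table, chosen by hand, beats both. Compute $\lfloor Q+U\rfloor$ with $U$ uniform on $[0,1)$, and sample from the corresponding row.

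| Rounded sum | Output $0.3$ | Output $1$ | Output $1.7$ |
|---|---|---|---|
| 0 | 49/56 | 6/56 | 1/56 |
| 1 | 7/56 | 42/56 | 7/56 |
| 2 | 1/56 | 6/56 | 49/56 |

For fixed $U$, one seller moves the row by at most one, so each loss is at most $\ln7\approx1.95$. For $Q\in[0,1]$, the mean squared error is $0.2375+0.085Q-0.2Q^2<0.247$, and the case $Q\in[1,2]$ is symmetric. The payment is $3\ln7\approx5.84$.

## VIII. CONCLUSION

For a scalar sum, the privacy losses achievable at a given accuracy can be approximated seller by seller, above any positive floor. For power costs, this yields contracts that are nearly optimal among all algorithms.

We have not optimized $C(\eta)$, and it is far too large for direct use; Theorem 2 is the immediately practical algorithm. We leave open whether time polynomial in $1/\eta$ is possible, and whether the results extend to the nonlinear queries and multidimensional data of [1].

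## IX. APPENDIX

*Proof.* [Lemma 1] Let $L=dP'/dP$. From $E_P[(L-e^{-t})(e^t-L)]\ge0$ we get $\mathrm{Var}_P\,L\le\phi(t)^2$. Part (a) follows from the Cauchy–Schwarz inequality and symmetry. Part (b) follows from
$$|P(E)-P'(E)|\le(e^t-1)\min\{P(E),P'(E)\}.\qquad ■$$

*Proof.* [Lemma 2] (a) Let $w=e^{-\alpha/3}$, and take the density proportional to $\exp(-\alpha\lceil(|z|-w)_+\rceil)$. A shift by at most one changes it by a factor at most $e^\alpha$. Its variance is at most
$$w^2+w^{-1}\sum_{k\ge1}(k+1)^2e^{-\alpha k}\le6e^{-2\alpha/3}.$$

(b) Let $s>0$ bound the root mean squared error. We may assume $s\le1/8$. Choose at least $1/(8s)$ points in $[1/2,1]$, spaced $4s$ apart. The open intervals of radius $2s$ around them are disjoint and lie in $[1/4,\infty)$. Each has probability at least $3/4$ when the datum is its center, and hence at least $\frac34e^{-\alpha}$ when the datum is $0$. Therefore $s^2\ge\frac1{16}\cdot\frac1{8s}\cdot\frac34e^{-\alpha}$. ■

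The proof of Theorem 1 uses a one-dimensional bound. Its first step is the known Bayes optimality of Laplace noise [8], [10], for which we include a short argument.

*Lemma 5:* Suppose $P_\vartheta$ and $P_{\vartheta'}$ are $|\vartheta-\vartheta'|$-close for all $\vartheta,\vartheta'\in[-a,a]$. Then every estimator of $\vartheta$ has worst-case mean squared error at least $a^2/(1+a^2)$.

*Proof.* We have
$$(\hat\vartheta-\vartheta)^2=2\int\big[(\vartheta-z)_+1\{\hat\vartheta\le z\}+(z-\vartheta)_+1\{\hat\vartheta>z\}\big]\,dz .$$
We may assume $|\hat\vartheta|\le a$, so only $|z|\le a$ matters. For fixed $z$, the function $f(\vartheta)=P_\vartheta(\hat\vartheta>z)$ satisfies $|f'|\le\min\{f,1-f\}$ almost everywhere. For $Y=\vartheta+N(1)$, the function $f_k(\vartheta)=\Pr(Y>k)$ satisfies $f_k'=\min\{f_k,1-f_k\}$.

Choose $k\in[-\infty,\infty]$ with $f_k(z)=f(z)$. Then $f_k\ge f$ to the right of $z$ and $f_k\le f$ to the left, so the test $Y>k$ has no larger expected integrand. Under any prior, the best test based on $Y$ is $E[\vartheta\mid Y]>z$. Integrating over $z$ shows that the Bayes risk is at least that of observing $Y$.

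*Case $a\le2$.* Use equal atoms at $\pm a$. The Bayes risk for $Y$ is $a^2e^{-a}(\operatorname{sech}a+\arctan\sinh a)$. We must show that
$$\Phi(a)=\operatorname{sech}a+\arctan\sinh a-\frac{e^a}{1+a^2}\ge0 .$$
We have $\Phi(0)=0$ and $\Phi(2)>0.08$. Moreover, $\Phi'(a)\ge0$ exactly when
$$\frac{|1-a|}{1+a^2}\cdot\frac{e^{2a}+1}2\le1 .$$
This holds on $[0,1]$, because $(1-a)e^{2a}\le1+a$, and the left side is increasing on $[1,2]$. So $\Phi$ rises and then falls, and it is nonnegative on $[0,2]$.

*Case $a\ge2$.* Use the prior proportional to Lebesgue measure on $[-a,a]$ plus unit atoms at $\pm a$. The marginal density of $Y$ is $e^{-(|y|-a)_+}/(2+2a)$. The posterior mean is $y-e^{-a}\sinh y$ on $[-a,a]$, and is constant on each side outside. Integration gives the Bayes risk
$$\frac{2a-\frac{11}8+\frac{3+a}2e^{-2a}-\frac18e^{-4a}}{1+a}\ge\frac{2a-\frac{11}8}{1+a}.$$
The right side is at least $1$ for $a\ge19/8$. For $2\le a\le19/8$, it is at least $7/8>a^2/(1+a^2)$. ■

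*Proof.* [Theorem 1] Some $\phi_i$ is positive, because $K<n^2/4$. Hence $B(b)^2+b^2/c$ is minimized at some $b>0$. The optimality condition gives $u\in[0,1]^n$ such that $u_i=1$ when $b\phi_i<1$, $u_i=0$ when $b\phi_i>1$, and
$$b=cB(b)T/2,\qquad\text{where }T=\sum_iu_i\phi_i .$$
We may take at most one $u_i$ to be fractional. With $U=\sum_iu_i=2B(b)+bT$, the minimum equals $U^2/(4+cT^2)$. It remains to prove
$$U^2\le K(4+cT^2). \tag{12}$$

Let $J=\{i:u_i=1\}$, and let $j$ be the fractional index. If there is none, omit all terms involving $j$. Fix all other data at zero.

*First bound.* Change the sellers of $J$, and then $j$, from $0$ to $1$ one at a time. Seller $i$ moves the mean by at most $\phi_i\sqrt K$, by Lemma 1(a), and every bias is at most $\sqrt K$. Average the resulting inequalities for $J$ and $J\cup\{j\}$, with weights $1-u_j$ and $u_j$:
$$U\le\sqrt K\,(2+T). \tag{13}$$

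*Second bound.* On the sellers $J\cup\{j\}$, replace $A(d)$ by an equal mixture of $A(d)$ and $|J\cup\{j\}|-A(\mathbf1-d)$. This preserves privacy and accuracy. Let $s_{xy}$ be the standard deviation when $J$ holds $x$ and $j$ holds $y$. Then $s_{00}=s_{11}$.

Put $s=\min\{s_{00},s_{10}\}$ and $t=\sum_{i\in J}\epsilon_i$. Along the path $00\to10\to11$, the mean moves by at most $\phi(t)s$ and then $\phi_js$. Every bias on this path is at most $\sqrt{K-s^2}$. Average as before, and use $\phi(t)+u_j\phi_j\le\phi(T)$:
$$U\le2\sqrt{K-s^2}+s\,\phi(T)\le\sqrt{K(4+\phi(T)^2)}. \tag{14}$$

For $c=9/4$, (13) proves (12) when $T\ge16/5$. Otherwise $\phi(T)\le\frac32T$, and (14) proves it.

For general $c>1$, these bounds prove (12) unless $T$ lies in a compact interval $[T_1,T_2]\subset(0,\infty)$ that depends only on $c$. Suppose it does, and let $\epsilon_0=\max_i\epsilon_i$. Then $U\ge T_1/\phi(\epsilon_0)$.

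For $p\in[0,1]$, draw the $d_i$ as independent bits with means $u_ip$. Their sum has mean $Up$ and variance at most $U$. By Lemma 1(b), log-probabilities of the output are Lipschitz in $p$ with constant
$$\sum_iu_i(e^{\epsilon_i}-1)\le e^{\epsilon_0/2}T=:2a .$$
Apply Lemma 5 to $\vartheta=a(2p-1)$ and the estimator $a(2A/U-1)$. This gives
$$\sqrt K+\sqrt U\ge\frac{U}{\sqrt{4+e^{\epsilon_0}T^2}} .$$
As $\epsilon_0\to0$, we obtain $K\ge(1-o(1))U^2/(4+T^2)$, uniformly for $T\in[T_1,T_2]$. Since $c>1$, (12) follows for small $\epsilon_0$. ■

*Proof.* [Lemma 3] Write $S=Q(d)$. Choose $\omega\le\eta/2$ with $6\omega^2\le\delta\eta^2$. Then choose an integer $J_0\ge1/\omega$ with $4e^{-\eta\omega J_0/2}\le\delta\eta^2$.

*Case 1: $\min\{h,1/\alpha\}\ge1/\omega$.* Let $k$ be the largest power of two that is at most $\omega\min\{h,1/\alpha\}$, and let $J=\min\{\lfloor h/k\rfloor,2J_0\}$. The set $\mathcal Y$ consists of the vectors with $kj$ ones followed by zeros, for $0\le j\le J$.

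We select $j$ by randomly rounding a number $z\in[0,J]$ to an integer, which adds variance at most $k^2/4\le\omega^2/\alpha^2$. If one seller moves $z$ by at most $1/k$, then Lemma 1(b) bounds her loss from the sample by $(e^{k\alpha}-1)/k\le\rho\alpha$.

(1a) If $J<2J_0$, take
$$z=JS/h,\qquad R=(1-kJ/h)S+N\big(\omega/(\eta\alpha)\big).$$
Since $0\le1-kJ/h\le\omega$, releasing $R$ costs at most $\eta\alpha$. The error is centered, with variance at most $3\omega^2/(\eta\alpha)^2$.

(1b) If $J=2J_0$, then $h/k\ge2/\omega$, which forces $k>\omega/(2\alpha)$. Take
$$R=S-kJ_0+Z',\qquad Z'=N\big(1/(\eta\alpha)\big),$$
and let $z$ be $(S-R)/k$ clipped to $[0,2J_0]$. Releasing $R$ costs $\eta\alpha$. Given $R$, one seller moves $z$ by at most $1/k$. Apart from rounding, the error is $Z'$ minus its clipping to $[-kJ_0,kJ_0]$. This is symmetric, with variance at most $2e^{-\eta\omega J_0/2}/(\eta\alpha)^2$.

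In both subcases the variance is at most $\delta/\alpha^2$, and the total loss is at most $(\rho+\eta)\alpha\le\rho^2\alpha$.

*Case 2: $\min\{h,1/\alpha\}<1/\omega$.* Let $J_1$ be a large integer, $L=J_1^2$, and $M=2LJ_1\ge1/\omega$.

(2a) If $h\le M$, let $\mathcal Y=\{0,1/L,\dots,1\}^h$. Randomly round each datum independently, and set $R=0$. The loss is at most $\alpha$. The error is centered, with variance at most $M/(4L^2)=1/(2J_1)$.

(2b) If $h>M$, then $\alpha>\omega$. Let $\tilde S=\lfloor LS+U\rfloor/L$, with $U$ uniform on $[0,1)$. Draw independent integers $Z_1,\dots,Z_L$ with $\Pr(Z_j=z)\propto e^{-\eta\omega|z|}$, and let $\bar Z_j$ be $Z_j$ clipped to $[-J_1,J_1]$.

Divide the first $M$ positions into $L$ blocks of length $2J_1$. In block $j$ of $Y$, set the first $J_1+\bar Z_j$ entries to $j/L$. All other entries are zero, and $\mathcal Y$ is the set of vectors of this form. Put
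$$R=\tilde S-\sum_{j=1}^L\frac jL\,(J_1+Z_j).$$
The error is $\tilde S-S+\sum_j\frac jL(\bar Z_j-Z_j)$. It is centered, with variance at most $1/(4L^2)+L\,E(Z_1-\bar Z_1)^2$.

For privacy, fix $U$. One seller either leaves $\tilde S$ unchanged or changes it by $\pm j/L$ for some $1\le j\le L$. In the latter case, the bijection $Z_j\mapsto Z_j\pm1$ keeps $R$ fixed. It changes probabilities by a factor at most $e^{\eta\omega}\le e^{\eta\alpha}$, and it changes at most one entry of $Y$. The loss is therefore at most $\rho\alpha$.

Both variances in Case 2 tend to zero as $J_1\to\infty$. Choose $J_1$ so that they are at most $\delta/H^2$.

In all cases $|\mathcal Y|$ is bounded in terms of $\eta,\delta,H$. The number of nonzero entries is at most $2J_0\omega/\alpha$ in Case 1, and at most $M\le MH/\alpha$ in Case 2. Up to trailing zeros, $\mathcal Y$ is determined by $(k,J)$ in Case 1 and by $\min\{h,M+1\}$ in Case 2. This proves properties 1 and 4. ■
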